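# Characterizing the Kernel Trick for Tame Strictly Convex Regularizers

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical representer theorem holds only for regularizers that increase with the norm, yet many others can be handled with kernels if the kernel is allowed to depend on the data. We determine how far this goes for strictly convex, superlinear regularizers on $\mathbb R^d$ that are tame (definable in $\mathbb R_{\mathrm{an,exp}}$). No symmetry is assumed. Three numbers agree up to absolute multiplicative and additive constants. The first is the geometric rank of the third derivative of the conjugate regularizer. The second is the number of real hyperparameters needed for a representer theorem with a learned kernel, on almost all data. The third is the number of yes/no questions about pairs of inputs needed per bit of precision, in the high-precision limit, to predict from two random training points. The questions may be arbitrary and adaptive, so in this sense every kernel trick implies a representer theorem. An extension to tensor kernels is also given, with a polynomial loss in one bound.

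## 1. Introduction

Kernel methods fit a linear model in a feature space without writing down any feature vector. Given inputs $x_1,\dots,x_n\in\mathbb R^d$, where $d$ should be thought of as enormous, a real-valued loss $L$ and a weight $\lambda>0$, one solves

$$\min_{w\in\mathbb R^d}\ L\big(\langle w,x_1\rangle,\dots,\langle w,x_n\rangle\big)+\lambda\,\Omega(w). \tag{1}$$

Write $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$. If $y$ is the vector of fitted values of a minimizer of (1), then that minimizer also solves the interpolation problem

$$\min_{w\in\mathbb R^d}\ \Omega(w)\quad\text{s.t.}\quad X^\top w=y. \tag{2}$$

For $\Omega(w)=\|w\|^2$ two things happen at once. The solution is a linear combination of the inputs, which is the *representer theorem* (Kimeldorf & Wahba, 1971; Schölkopf et al., 2001). Also, training and prediction require only numbers that depend on two inputs at a time, which is the *kernel trick*. Following Argyriou et al. (2009) and Dinuzzo & Schölkopf (2012), Yu et al. (2013) identified all regularizers with the first property.

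**Theorem 1 (Yu et al., 2013)** *Let $d\ge2$. Every feasible instance of (2) has a minimizer in the span of the inputs iff $\|w'\|>\|w\|$ implies $\Omega(w')\ge\Omega(w)$.*

It is tempting to read this as a list of the regularizers that can be used with kernels. However, the theorem concerns one kernel, fixed in advance, and one way of using it. Consider $\Omega(w)=\frac14\|w\|^4+\frac12w^\top Aw$ with $A\succ0$. In general it violates the condition of Theorem 1. Its solutions nevertheless have the form

$$w=b_\theta+\sum_{i=1}^n\alpha_iQ_\theta x_i, \tag{3}$$

with $b_\theta=0$ and $Q_\theta=(\theta I+A)^{-1}$ for a data-dependent scalar $\theta$. Formula (3) describes ordinary kernel interpolation with the kernel $x^\top Q_\theta x'$ and the prior mean $b_\theta$. Two questions arise. Which regularizers satisfy (3) with few hyperparameters? And could an algorithm that relies on no representer theorem kernelize still more of them?

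We answer both questions for tame, strictly convex, superlinear regularizers. Let $h$ be the least number of real hyperparameters for which (3) holds on almost all data. Let $m(n)$ be the asymptotic number of yes/no questions about pairs of inputs that are needed, per bit of precision, to predict from $n$ random training points. Let $g$ be the geometric rank of the third derivative of the conjugate $\Omega^*$. Up to a factor of three, this is the least codimension of a subspace on which that cubic form vanishes. We prove that, for $2\le n\le d$,

$$\frac g3-1\le h\le2g,\qquad\quad \frac{g-3n}{8}\le m(n)\le(24g+6)\,n^2 .$$

None of the constants depends on $d$. Thus a local calculation decides both questions. Any economical kernel algorithm for two training points forces a representer theorem of the form (3) for every sample size. Every kernel algorithm for an $\ell_p$ penalty with $1<p<\infty$ and $p\ne2$ has cost at least linear in $d$.

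These quantities count real parameters and leading-order costs. A discrete choice, such as an active set, contributes only a term that is independent of the precision but may depend on $d$ (Remark 2).

Section 2 reviews earlier work and fixes the definitions. Section 3 proves the characterization, along with a version of (3) that holds for all data when $\Omega$ is strongly convex. Section 4 treats kernels with more than two arguments, and Section 5 concludes.

## 2. Previous Work

Converses in the style of Theorem 1 are known for matrix problems (Argyriou et al., 2009; Yu et al., 2013), for general subspace-valued maps (Argyriou & Dinuzzo, 2014) and for Banach spaces (Schlegel, 2019). Each prescribes the form of the solution before the labels are seen. Kernel learning (Lanckriet et al., 2004; Bach et al., 2012) and tensor kernels (Salzo et al., 2018) provide sufficient conditions that go beyond Theorem 1.

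On the algorithmic side, Warmuth & Vishwanathan (2005) and Warmuth et al. (2012) study algorithms that depend only on a given dot product. Yu et al. (2013) remark that this formulation cannot be compared directly with theirs. Cesa-Bianchi et al. (2015) count how many entries of a given kernel matrix a learner must read. We know of no earlier converse in which the algorithm chooses its own kernels adaptively.

Our model is the number-on-the-forehead model of Chandra et al. (1983), with real inputs. For two parties exchanging smooth messages, lower bounds by the rank of a mixed second derivative go back to Abelson (1980).

**Tameness.** A set or map is *tame* if it is definable in $\mathbb R_{\mathrm{an,exp}}$. This means that it is described by a first-order formula built from polynomials, the exponential, and analytic functions restricted to compact boxes. Maxima, real powers, logarithms and singular values are all tame. We use the following facts (van den Dries & Miller, 1994; van den Dries, 1998).

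* **(T1)** A tame set splits into finitely many analytic cells, on each of which finitely many given tame maps are analytic. One can arrange that a given coordinate projection maps each cell submersively onto a cell. A tame subset of $\mathbb R^N$ either has interior or is a null set of dimension less than $N$.
* **(T2)** Let $\Phi$ be a tame map on a set $Z$. The set $Y_j$ of points whose fiber has dimension $j$ is tame, and $\dim\Phi^{-1}(Y_j)=\dim Y_j+j$ if it is nonempty. Also, $\dim\Phi(Z)$ is the largest rank of the derivative of $\Phi$ on the cells.
* **(T3)** Every tame surjection has a tame section. The closure of a tame set is tame and has the same dimension.

**Setting.** *Throughout, $\Omega:\mathbb R^d\to\mathbb R$ is tame and strictly convex, and $\Omega(w)/\|w\|\to\infty$ as $\|w\|\to\infty$.* It need not be differentiable. Its conjugate $F=\Omega^*$ is then finite, convex, continuously differentiable and tame. If $X$ has rank $n$, problem (2) has a unique solution $w(X,y)$, characterized by the existence of a multiplier $\alpha\in\mathbb R^n$ with

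$$w=\nabla F(X\alpha),\qquad X^\top w=y. \tag{4}$$

By (T1), $F$ is analytic on a tame open set of full measure. Write $H=\nabla^2F$, and let $\mathcal U$ be the part of this set where $H(u)u\ne0$.

We state the definitions for kernels with $k\ge2$ arguments and drop the subscript when $k=2$. Let $\mathcal P_k$ be the space of polynomials of degree at most $k$ on $\mathbb R^d$.

**Definition 1** *The number of hyperparameters $h_k$ is the least integer for which there is a countable union $\Theta\subset\mathcal P_k$ of tame sets of dimension at most $h_k$ with the following property. For every $n\le d$ and almost every $(X,y)$, we have $w(X,y)=\nabla p(X\alpha)$ for some $p\in\Theta$ and $\alpha\in\mathbb R^n$.*

For $p(u)=\frac12u^\top Qu+b^\top u$ this is (3). Under our assumptions, the regularizers of Theorem 1 have $h=0$.

**Definition 2** *A kernel algorithm of order $k$ receives the labels $y$ and must estimate the prediction $\langle w(X,y),x_0\rangle$ at a test input $x_0$. It accesses the inputs only through queries. A query names at most $k$ of $x_0,\dots,x_n$ and any measurable $\{0,1\}$-valued function of them. It may depend measurably on $y$ and on earlier answers.*

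*Let $\mu$ be a distribution on $(x_0,X,y)$ with a density. Let $N(\varepsilon,\delta,\mu)$ be the least worst-case number of queries of an algorithm whose error is at most $\varepsilon$ with probability at least $1-\delta$. The query rate is*

$$m_k(n)=\sup_{\mu,\ \delta>0}\ \limsup_{\varepsilon\to0}\ \frac{N(\varepsilon,\delta,\mu)}{\log_2(1/\varepsilon)}.$$

Reading one bounded real kernel value to precision $\varepsilon$ takes about $\log_2(1/\varepsilon)$ queries, so $m_k(n)$ is measured in kernel evaluations. The kernels need not be positive definite, tame or continuous. Randomization does not help, since the coins can be fixed.

**Definition 3** *The geometric rank $\operatorname{gr}(T)$ of a multilinear map $T:(\mathbb R^d)^k\to\mathbb R^d$ is the codimension of its zero set. Put $T_u=D^k(\nabla F)(u)$. Then $g_k$ is the essential supremum of $\operatorname{gr}(T_u)$ over $u\in\mathcal U$.*

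This is the real version of the geometric rank of Kopparty et al. (2020). The function $u\mapsto\operatorname{gr}(T_u)$ is tame, so it equals $g_k$ on a nonempty open set.

We need two preliminary facts. The first explains the role of $\mathcal U$.

**Proposition 1** *Let $1\le n\le d$.*

*(a) Let $\mathcal N\subset\mathbb R^d$ be null. For almost every $(X,y)$, each multiplier $\alpha$ has $u=X\alpha\in\mathcal U\setminus\mathcal N$, and $X^\top H(u)X$ is invertible.*

*(b) If $u\in\mathcal U$ and $\operatorname{rank}H(u)\ge n$, there is $X$ with $\sum_ix_i=u$ such that $X^\top H(u)X$ is invertible.*

**Proof:** Consider the tame map $\Gamma(X,\alpha)=(X,X^\top\nabla F(X\alpha))$. The pairs with $\alpha=0$, or with $X\alpha$ outside the chosen analytic locus, form a tame null set. Its image is null by (T2). Elsewhere $\Gamma$ is analytic. It therefore sends the null set $\{X\alpha\in\mathcal N\}$ to a null set, and its critical values are null by Sard's theorem. At a regular point $X^\top H(u)X$ is invertible, and since $\alpha\neq0$ this forces $H(u)u\ne0$. This proves (a).

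For (b), extend $u$ to an $n$-dimensional subspace that meets $\ker H(u)$ trivially. Choose a basis of it that sums to $u$, and use $H(u)\succeq0$. ∎

Wherever $X^\top H(u)X$ is invertible, $\Gamma$ is a local diffeomorphism. There $\alpha$ and $w$ are analytic functions of the data.

**Proposition 2** *Let $\Psi(\xi)=G(\theta(\xi),\xi)$, where $G$ and $\theta$ are smooth with values in $\mathbb R^d$ and $\mathbb R^r$. Fix $\xi_0$ and linear maps $L_1,\dots,L_k$ from $\mathbb R^d$ to the space of $\xi$. Put*

$$T(v_1,\dots,v_k)=D^k\Psi(\xi_0)[L_1v_1,\dots,L_kv_k],$$

*and define $T'$ in the same way with $\theta$ frozen at $\theta(\xi_0)$. Then $|\operatorname{gr}(T)-\operatorname{gr}(T')|\le(2^k-1)r$.*

**Proof:** By the chain rule, $T(v)=T'(v)$ whenever $D^{|B|}\theta(\xi_0)[(L_iv_i)_{i\in B}]=0$ for all nonempty $B\subset\{1,\dots,k\}$. These are $(2^k-1)r$ scalar equations. Impose them one at a time on the zero set of $T'$.

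At each step, choose an argument $v_i$ that occurs in the new equation. With the other arguments fixed, the current solution set is empty or a linear subspace, and the new equation is homogeneous and linear. By (T2), the total dimension drops by at most one. The final set lies in the zero set of $T$. The same argument applies with $T$ and $T'$ exchanged. ∎

We also use a standard fact about a smooth curve $M(t)$ of symmetric matrices of constant rank:

$$v^\top M'(0)\,v=0\qquad\text{for all }v\in\ker M(0). \tag{5}$$

To see this, extend $v$ to a smooth curve with $M(t)v(t)=0$, differentiate, and multiply by $v^\top$.

## 3. Complete Characterization

**Theorem 2** *Let $\Omega:\mathbb R^d\to\mathbb R$ be tame, strictly convex and superlinear, with $d\geq2$.*

*(a) We have $g/3-1\le h\le2g$. The upper bound can be achieved with all matrices $Q_\theta$ in (3) positive semidefinite.*

*(b) For $2\le n\le d$, we have $(g-3n)/8\le m(n)\le(24g+6)\,n^2$.*

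*In particular, $g+1$, $h+1$ and $m(2)+1$ are within absolute constant factors of one another.*

Eliminating $g$ gives

$$h\le16\,m(2)+12,\qquad m(n)\le\big(192\,m(2)+150\big)\,n^2 .$$

The first inequality derives a representer theorem from an arbitrary algorithm. The second shows that two training points control every sample size.

The upper bounds are the harder part. Their hypothesis concerns one point $u$ at a time, and nothing says that the zero sets of the maps $T_u$ fit together as $u$ varies. Lemma 1 overcomes this. Its doubling step is a dimension-counting analogue of the Cauchy–Schwarz steps used for uniformity norms (Gowers, 2001). Its dimension bound comes from the classical fact that a phase function generates an isotropic set (Hörmander, 1971).

Except in Lemma 3, we argue for general $k$. Put $c=2^{k-1}g_k$.

**Lemma 1** *For every open ball $U\subset\mathcal U$ there is $p\in\mathcal P_k$ such that $\{u\in U:\nabla F(u)=\nabla p(u)\}$ is nonempty and has codimension at most $c$. If $k=2$, then $p$ can be chosen convex.*

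**Proof:** For a tame analytic function $G$ on $U$ and $j\ge1$, define

$$Z_j(G)=\{(u,v_1,\dots,v_j)\in U\times(\mathbb R^d)^j:\ D^j(\nabla G)(u)[v_1,\dots,v_j]=0\}.$$

Write $v=(v_1,\dots,v_j)$ and $f(u,v)=D^jG(u)[v_1,\dots,v_j]$. Then $Z_j(G)=\{\nabla_uf=0\}$. On this set consider the map $\Phi(u,v)=(v,\nabla_vf(u,v))\in\mathbb R^{2jd}$.

**Claim:** The image of $\Phi$ has dimension at most $jd$.

Put $\zeta=\nabla_vf$. On any cell of $Z_j(G)$ we have $df=\langle\zeta,dv\rangle$, because $\nabla_uf=0$ there. Taking exterior derivatives shows that $\Phi$ pulls the standard symplectic form of $\mathbb R^{2jd}$ back to zero. The range of the derivative of $\Phi$ is therefore isotropic, so its dimension is at most $jd$. The claim follows from (T2).

Suppose that $Z_j(G)$ has codimension at most $e$, and that $j\ge2$. By (T2) there is a tame set $Y$ in the image of $\Phi$ whose fibers all have some dimension $l$, with $\dim Y+l\ge(j+1)d-e$. Consider the triples $(u,u',v)$ for which $(u,v)$ and $(u',v)$ lie in the same fiber. By the claim, they form a set of dimension at least

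$$\dim Y+2l\ \ge\ 2\big((j+1)d-e\big)-jd\ =\ (j+2)d-2e .$$

Hence we can fix $(u',v_j)$ so that the remaining variables $(u,v_1,\dots,v_{j-1})$ range over a nonempty set of codimension at most $2e$. Define

$$G'(u)=G(u)-\tfrac1{j!}D^jG(u')[u,\dots,u].$$

On that set,

$$D^{j-1}(\nabla G')(u)[v_1,\dots,v_{j-1}]=\nabla_{v_j}f(u,v)-\nabla_{v_j}f(u',v)=0 .$$

So $Z_{j-1}(G')$ has codimension at most $2e$.

By Definition 3, $Z_k(F)$ has codimension at most $g_k$. After $k-1$ such steps we obtain $G=F-p_0$, with $p_0\in\mathcal P_k$, for which $Z_1(G)$ has codimension at most $c$. Now $\Phi(u,v)=(v,\nabla G(u))$. By the claim, some nonempty fiber of $\Phi$ has dimension at least $d-c$. On this fiber $v$ is fixed and $\nabla G$ equals a constant $b$. Take $p=p_0+\langle b,\cdot\rangle$.

When $k=2$, the Hessian of $p$ is $H(u')\succeq0$. ∎

Next we arrange these polynomials into families.

**Lemma 2** *There is a tame set $\mathcal U'\subset\mathcal U$, with $\mathcal U\setminus\mathcal U'$ null, each point of which has a neighborhood $U$ with the following property. There are an analytic submersion $\theta:U\to\mathbb R^{c'}$, with $c'\le c$, and an analytic family $p_\theta\in\mathcal P_k$ such that*

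$$F(u)=p_\theta(u),\qquad \nabla F(u)=\nabla p_\theta(u),\qquad \partial_\theta p_\theta(u)=0\qquad\text{at }\theta=\theta(u). \tag{6}$$

*If $k=2$, every $p_\theta$ is convex.*

We call such a $U$ a *chart*. After shrinking, all data of a chart are tame.

**Proof:** Let $I=\{(p,u)\in\mathcal P_k\times\mathcal U:\nabla p(u)=\nabla F(u)\}$, allowing only convex $p$ if $k=2$. Decompose $I$ into cells compatibly with the projection $\pi(p,u)=p$. Call a cell *thick* if its fibers under $\pi$ have dimension at least $d-c$.

By Lemma 1, the $u$-projections of the thick cells cover a dense subset of $\mathcal U$. This subset is tame, so it has full measure. Let $\mathcal U'$ consist of the images of the regular points of these projections. It has full measure by Sard's theorem.

Take such a regular point on a thick cell $C$, whose fibers have dimension $d-c'$. The $u$-projection is surjective on the tangent space of $C$ and injective on the tangent space of the fiber. Extend the latter to a $d$-dimensional subspace $S$ of the former that projects isomorphically onto $\mathbb R^d$.

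Choose a $c'$-dimensional analytic submanifold $\{p_\theta\}$ of $\pi(C)$ through the given point, with tangent space $\pi(S)$. Its preimage in $C$ has tangent space $S$, so it is locally a graph over $u$. This defines a submersion $\theta(u)$ and gives the middle identity of (6).

The differential of $F(u)-p_{\theta(u)}(u)$ is $-\partial_\theta p_\theta(u)\,d\theta$. So this difference is locally an analytic function of $\theta(u)$, which we absorb into the constant term of $p_\theta$. That gives the first identity. It follows that $\partial_\theta p_\theta(u)\,d\theta=0$, which gives the third identity because $d\theta$ is surjective. ∎

**Proof of Theorem 2(a):** We show that

$$\frac{g_k}{2^k-1}-1\le h_k\le2^{k-1}g_k. \tag{7}$$

*Upper bound.* Cover $\mathcal U'$ by countably many charts, and let $\Theta$ be the union of their families. By (4), (6) and Proposition 1(a), $\Theta$ satisfies Definition 1.

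*Lower bound.* Let $\Theta$ satisfy Definition 1. Let $\Theta'$ consist of the polynomials $p(t\,\cdot)/t$ and $\langle\nabla p(0),\cdot\rangle$, for $p\in\Theta$ and $t\ne0$. This is a countable union of cells of dimension at most $h_k+1$.

For $n=1$, the map $\Gamma$ is a local diffeomorphism at $(u,1)$ for each $u\in\mathcal U$. So for almost every $(x,a)$ near $(u,1)$ there are $p\in\Theta$ and $\alpha\in\mathbb R$ with $\nabla F(ax)=\nabla p(\alpha x)$. Take $t=\alpha/a$, or the linear polynomial if $\alpha=0$. This shows that almost every $u\in\mathcal U$ satisfies $\nabla F(u)=\nabla p(u)$ for some $p\in\Theta'$.

Fix a ball on which $\operatorname{gr}(T_u)=g_k$. Some single cell of $\Theta'$ serves a subset of positive measure in it. That subset is tame, so it has interior. By (T3) and (T1), on a smaller ball we have $\nabla F(u)=\nabla p_{\theta(u)}(u)$, where $\theta$ is analytic and has at most $h_k+1$ components. With $\theta$ frozen, the $k$-th derivative of the right side is zero. Proposition 2 gives $g_k\le(2^k-1)(h_k+1)$. ∎

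To turn (6) into an algorithm, one would solve $\partial_\theta p_\theta(u)=0$ for $\theta$. This system may be degenerate, so we first replace it by a nondegenerate one.

Say that a set $V$ has a *transversal piece of size $s$* in an open set $U$ if there are a point $\bar u\in V\cap U$ and at most $s$ polynomials in $\mathcal P_k$ with the following properties: they vanish at $\bar u$, their gradients at $\bar u$ are independent, and their common zeros near $\bar u$ lie in $V$.

**Lemma 3** *Let $k=2$, and let $V$ be the common zero set of at most $c$ polynomials in $\mathcal P_2$. Let $U$ be an open ball such that $V\cap U$ is nonempty and has codimension at most $c$. Then $V$ has a transversal piece of size $s=2c$ in $U$.*

**Proof:** For an affine subspace $A$ that meets $V\cap U$, put $V_A=V\cap U\cap A$. Let $\mathcal G_A$ be the span of the restrictions to $A$ of the given polynomials. Choose $A$ to minimize

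$$\dim\mathcal G_A+(d-\dim V_A).$$

The choice $A=\mathbb R^d$ shows that the minimum is at most $2c$.

Suppose that at every $u\in V_A$ some nonzero $q\in\mathcal G_A$ has zero gradient along $A$. Since $q$ can be rescaled, the set of such pairs $(q,u)$ has dimension at least $\dim V_A+1$. In affine coordinates on $A$, write $q(u)=\hat u^\top M_q\hat u$, where $\hat u=(u,1)$ and $M_q$ is symmetric. By (T1) and (T2) there is a cell $\Lambda\subset\mathcal G_A$, of some dimension $j$, on which $M_q$ has constant rank and over which all fibers are nonempty of dimension at least $\dim V_A+1-j$.

Fix $q\in\Lambda$ and put $A'=\{u\in A:M_q\hat u=0\}$. Both $q$ and its gradient vanish on the fiber over $q$, so this fiber lies in $A'$. Hence $\dim V_{A'}\ge\dim V_A+1-j$. By (5), every element of the tangent space of $\Lambda$ at $q$ vanishes on $A'$. Hence $\dim\mathcal G_{A'}\le\dim\mathcal G_A-j$. This contradicts the choice of $A$.

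So at some $\bar u\in V_A$, a basis of $\mathcal G_A$ has independent gradients along $A$. Lift this basis to $\mathcal P_2$, and add independent affine equations for $A$. The resulting polynomials have independent gradients at $\bar u$, and their zero set is $V\cap A$. Their number is $\dim\mathcal G_A+d-\dim A\le2c$. ∎

**Lemma 4** *Let $s$ be the size provided by Lemma 3. For almost every $u_0\in\mathcal U$ there is an analytic family $q_\eta\in\mathcal P_k$, with at most $2s$ parameters, with the following property. For $u$ near $u_0$, the function $\eta\mapsto q_\eta(u)$ has a nondegenerate critical point $\eta(u)$, analytic in $u$, and $F(u)=q_{\eta(u)}(u)$.*

**Proof:** Call $\bar u$ *good* if there are $p\in\mathcal P_k$, a tuple $e$ of at most $s$ elements of $\mathcal P_k$, and $r>0$, such that:

* $e(\bar u)=0$ and $De(\bar u)$ is surjective;
* $F=p$ at all zeros of $e$ within distance $r$ of $\bar u$.

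We first show that every chart contains a good point. For fixed $u$, the critical values of $\theta\mapsto p_\theta(u)$ form a tame null subset of $\mathbb R$, so there are finitely many. By (6), there is therefore $\delta(u)>0$ such that every critical point within $\delta(u)$ of $\theta(u)$ has value $F(u)$. By (T3) and (T1), we may take $\delta$ continuous on some open subset. Shrinking further gives a ball $U$ on which $\|\theta(u)-\theta(u')\|<\delta(u)$ for all $u,u'$.

Fix $\bar\theta\in\theta(U)$ and let $V=\{u:\partial_\theta p_{\bar\theta}(u)=0\}$. Then $F=p_{\bar\theta}$ on $V\cap U$. The set $V$ is defined by at most $c$ elements of $\mathcal P_k$. It contains $\{u\in U:\theta(u)=\bar\theta\}$, which has codimension at most $c$. Lemma 3 now gives a good point.

Charts can be shrunk, so good points are dense in $\mathcal U$. They form a tame set, which therefore has full measure. By (T3) and (T1), near almost every $u_0$ the witnesses $(p,e,r)$ can be chosen to depend analytically on $\bar u$.

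Let $E$ be a right inverse of $De(u_0)$ for the witness at $u_0$. Write $p(t,\cdot)$ and $e(t,\cdot)$ for the witnesses at $u_0+Et$. Differentiating $e(t,u_0+Et)=0$ gives $\partial_te(0,u_0)=-I$. Define

$$q_\eta(u)=p(t,u)+\nu^\top e(t,u),\qquad\eta=(t,\nu).$$

At $u=u_0$ there is a critical point with $t=0$ and $\nu=\nabla_tp(0,u_0)$. Its Hessian has the form $\begin{pmatrix}*&-I\\-I&0\end{pmatrix}$, which is invertible. The implicit function theorem gives $\eta(u)=(t(u),\nu(u))$.

Criticality in $\nu$ says that $e(t(u),u)=0$. For $u$ near $u_0$, the point $u$ is also within the witness radius of $u_0+Et(u)$. Hence $q_{\eta(u)}(u)=p(t(u),u)=F(u)$. ∎

**Proof of Theorem 2(b):** We show that, for $k\le n\le d$,

$$\frac{g_k-(2^k-1)n}{k\,2^k}\le m_k(n)\le6(s+1)\,n^k. \tag{8}$$

For $k=2$ we have $s=4g$, which gives the stated bounds.

*Upper bound.* By Proposition 1(a), for almost every data point $\xi_0=(x_0,X,y)$, Lemma 4 applies at $u=X\alpha$ and $X^\top H(u)X$ is invertible. For data $\xi$ near $\xi_0$, consider the reduced objective

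$$\Psi_\xi(z)=q_\eta(X\alpha)-y^\top\alpha,\qquad z=(\alpha,\eta).$$

Lemma 4 implies $\nabla F(u)=\nabla q_{\eta(u)}(u)$. So the multiplier $\alpha$, together with $\eta(X\alpha)$, is a critical point $z(\xi)$ of $\Psi_\xi$, and the prediction equals $\langle\nabla q_\eta(X\alpha),x_0\rangle$ there. The Hessian $J$ of $\Psi_{\xi_0}$ at $z_0=z(\xi_0)$ is invertible, because its $\eta$-block is invertible and has Schur complement $X^\top H(u)X$.

A polynomial of degree at most $j$ in $X\alpha$ is a sum of at most $n^j$ terms, each involving at most $j$ inputs. So, apart from the known vector $y$, the components of $\nabla\Psi_\xi(z)$ and the prediction formula are sums of at most

$$M=2sn^k+(n+1)n^{k-1}\le2(s+1)n^k$$

terms altogether. Each term is an analytic function of $z$ and at most $k$ inputs.

We iterate the map $S_\xi(z)=z-J^{-1}\nabla\Psi_\xi(z)$. Choose $B\ge1$ such that, near $(z_0,\xi_0)$:

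* every term is bounded by $B$ and is $B$-Lipschitz in $z$;
* errors of at most $\tau$ in the terms cause an error of at most $B\tau$ in $S_\xi$.

Put $\rho=1/(10B^2)$. Since $DS_{\xi_0}(z_0)=0$, there are $r>0$ and a box of data around $\xi_0$ on which $\|z(\xi)-z_0\|\le r$ and $S_\xi$ is $\rho/2$-Lipschitz within distance $2r$ of $z_0$.

In round $l\ge0$, the algorithm knows a point $z_l$ with $\|z_l-z(\xi)\|\le r\rho^l$. By bisection, it learns each term at $z_l$ to within $\tau_l=r\rho^{l+1}/(2B)$. It then takes $z_{l+1}$ to be the resulting approximation of $S_\xi(z_l)$. This point satisfies

$$\|z_{l+1}-z(\xi)\|\le\tfrac\rho2\,r\rho^l+B\tau_l=r\rho^{l+1}.$$

For $l\ge1$, the previous round already determines each term to within

$$\tau_{l-1}+2Br\rho^{l-1}\le5B^2\rho^{-2}\tau_l=\tfrac12\rho^{-3}\tau_l .$$

So at most $3\log_2(1/\rho)$ queries per term are needed in each such round. After $\log(1/\varepsilon)/\log(1/\rho)+O(1)$ rounds, the prediction is known to within $\varepsilon$. The total cost is $3M\log_2(1/\varepsilon)+O(1)$.

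Countably many such boxes cover almost all data, so finitely many carry $\mu$-mass at least $1-\delta$. The algorithm begins by testing these boxes, using $n+1$ queries for each. This cost is independent of $\varepsilon$. Therefore $m_k(n)\le3M$.

*Lower bound.* We may assume that $g'=g_k-(2^k-1)n$ is positive. Choose $u\in\mathcal U$ near which $\operatorname{gr}(T_u)=g_k$ and $H$ has constant rank. This rank is at least $n$. Otherwise $\nabla F$ would locally factor through fewer than $n$ parameters, and Proposition 2 would give $g'<0$.

Take $X$ from Proposition 1(b) and put $y=X^\top\nabla F(u)$, so that $\alpha=(1,\dots,1)$. At these data consider the multilinear map

$$W=\partial_{x_1}\cdots\partial_{x_k}w .$$

Freezing $\alpha$ in $w=\nabla F(X\alpha)$ turns $W$ into $T_u$. Proposition 2 therefore gives $\operatorname{gr}(W)\ge g'$.

Put $a=\lceil g'/k\rceil$. For fixed unit vectors $t_1,\dots,t_k\in\mathbb R^a$, the tuples of matrices $M_i\in\mathbb R^{d\times a}$ with $W(M_1t_1,\dots,M_kt_k)=0$ form a set of codimension at least $g'$. The unit vectors range over a set of dimension $k(a-1)<g'$. So some tuple of matrices avoids all these sets. The ranges $E_i$ of these matrices have dimension $a$. By compactness, there is $\gamma>0$ with

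$$\|W(v_1,\dots,v_k)\|\ge2\gamma\prod_i\|v_i\|\qquad(v_i\in E_i). \tag{9}$$

Define $\mu$ as follows. The test input $x_0$ is standard Gaussian. Independently, $x_1,\dots,x_n$ and $y$ are uniform on small cubes around the chosen data. For $i\le k$, the cube of $x_i$ is aligned with the splitting $E_i\oplus E_i^\perp$. The cubes are so small that the mixed derivative of $w$ stays within $\gamma$ of $W$ in operator norm.

Suppose that an algorithm with $N$ queries outputs $\hat P$ within $\varepsilon$ of $P=\langle w,x_0\rangle$ with probability at least $3/4$. Then

$$\operatorname{Re}\,\mathbb E\,e^{\mathrm i(P-\hat P)/\varepsilon}\ge\tfrac34\cos1-\tfrac14>\tfrac18 .$$

Fix $y$, the inputs $x_{k+1},\dots,x_n$, and the $E_i^\perp$-components of $x_1,\dots,x_k$, so that this inequality still holds.

We now use the discrepancy method of Babai et al. (1992). Every query omits one of $x_0,\dots,x_k$. So the indicator of any sequence of answers is a product $\chi_0\cdots\chi_k$ of indicators in which $\chi_i$ does not depend on $x_i$. There are at most $2^N$ such sequences, and each determines $\hat P$. For one of them,

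$$\big|\mathbb E\,e^{\mathrm iP/\varepsilon}\chi_0\cdots\chi_k\big|\ge2^{-N}/8 .$$

Apply the Cauchy–Schwarz inequality $k$ times. The $i$-th application removes $\chi_i$ and replaces $x_i$ by two independent copies $x_i^0,x_i^1$. Put

$$\Delta=\sum_{\omega\in\{0,1\}^k}(-1)^{|\omega|}\,w(x_1^{\omega_1},\dots,x_k^{\omega_k}).$$

Since $\chi_0$ does not depend on $x_0$, we obtain

$$(2^{-N}/8)^{2^k}\le\mathbb E\,\big|\mathbb E_{x_0}e^{\mathrm i\langle\Delta,x_0\rangle/\varepsilon}\big|=\mathbb E\,e^{-\|\Delta\|^2/(2\varepsilon^2)} .$$

Up to sign, $\Delta$ is an average of the mixed derivative of $w$ applied to the vectors $x_i^1-x_i^0\in E_i$. So (9) gives $\|\Delta\|\ge\gamma\prod_i\|x_i^1-x_i^0\|$.

Fix $0<\beta<a$. We have $e^{-t^2/2}\le C_\beta t^{-\beta}$ for $t>0$. Also, $\mathbb E\|x_i^1-x_i^0\|^{-\beta}$ is finite because $\dim E_i=a$. Hence $(2^{-N}/8)^{2^k}=O(\varepsilon^\beta)$, that is,

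$$N\ge2^{-k}\beta\log_2(1/\varepsilon)-O(1).$$

Letting $\beta\to a$ proves (8). ∎

**Remark 1** The rank $g$ is easy to estimate. Let $r$ be the least codimension of a subspace on which the cubic form $D^3F(u)$ vanishes. Then

$$r\le\operatorname{gr}(T_u)\le3r .$$

For $v$ in such a subspace, $T_u(v,\cdot)$ has rank at most $2r$, which gives the upper bound. For the lower bound, (T2) provides an integer $j$ and a cell of codimension $\operatorname{gr}(T_u)-j$ on which $T_u(v,\cdot)$ has rank $j$. At a point $v$ of this cell, intersect the tangent space with $\ker T_u(v,\cdot)$. The cubic form vanishes on the intersection by (5). Cohen & Moshkovitz (2021) use a tangent space argument of this kind to compare slice rank with geometric rank.

If $\Omega$ is differentiable, one can use $D^3\Omega$ in place of $D^3F$. Indeed, at generic points $H$ is invertible and $D^3F(u)[v,v,v]=-D^3\Omega(\nabla F(u))[Hv,Hv,Hv]$.

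**Example 1** Suppose that $F$ is a function of $r$ quadratic polynomials $q_1,\dots,q_r$. Near a generic point, $\nabla F=\sum_i\theta_i(u)\nabla q_i$ with analytic coefficients. Proposition 2 gives $g\le3r$. This covers radial regularizers ($r=1$) and penalties built from the norms of $r$ disjoint groups. The regularizer of the introduction also has $g\le3$. Yet its matrices $(\theta I+A)^{-1}$ span a space of dimension $d$ when $A$ has distinct eigenvalues.

**Example 2** If $F(u)=\sum_j\psi(u_j)$, then $T_u(v,v')_j=\psi'''(u_j)v_jv'_j$. So $g=d$ unless $\psi$ is piecewise quadratic. For $\Omega(w)=\|w\|_p^p$ with $1<p<\infty$ and $p\ne2$, we get

$$h\ge d/3-1,\qquad m(2)\ge(d-6)/8 .$$

For large $d$, no choice of pairwise kernels improves the query rate by more than a constant factor over reading all coordinates of the inputs.

**Example 3** Let $\Omega$ be the $p$-th power of the Schatten $p$-norm on $d_1\times d_2$ matrices, with $1<p<\infty$, $p\ne2$ and $d_1\ge2d_2$. Then

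$$\tfrac14\lfloor d_2/2\rfloor^2\le g\le\tfrac32d_2(d_2+1).$$

Here $F(U)=\psi(U^\top U)$, where $\psi(S)$ is a multiple of $\operatorname{tr}S^{q/2}$ and $1/p+1/q=1$. Example 1 gives the upper bound.

For the lower bound, let $U$ have full column rank and let $U^\top B=U^\top C=0$. Then

$$D^3F(U)[A,B,C]=D^2\psi(U^\top U)\,[\,U^\top A+A^\top U,\ B^\top C+C^\top B\,].$$

The form $D^2\psi$ is definite because $q\ne2$. So this tensor restricts to $\operatorname{tr}(MB^\top C)$ with $M$ an arbitrary symmetric matrix. It therefore restricts to the multiplication tensor of $l\times l$ matrices, where $l=\lfloor d_2/2\rfloor$. That tensor has slice rank at least $3l^2/4$ (Kopparty et al., 2020, Theorems 1 and 3). On the other hand, $D^3F(U)$ has slice rank at most $3r$, with $r$ as in Remark 1. Hence $g\ge l^2/4$.

So, for arbitrary linear measurements, learning a $d_2\times d_2$ task covariance uses the right number of hyperparameters up to constants.

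**Remark 2** The elastic net has a piecewise quadratic conjugate, so $g=0$. This reflects the fact that it is a ridge problem once the active set and signs are known. In general, the algorithm above pays a one-time cost to locate a box. This cost is independent of $\varepsilon$, but it depends on $\Omega$, $n$, $\mu$ and $\delta$, and we do not bound it uniformly in $d$. The lower bounds hold even though such costs are free.

Definition 1 allows a null set of exceptional data and countably many pieces. For strongly convex regularizers, both can be removed at a quadratic price.

**Theorem 3** *Let $\Omega:\mathbb R^d\to\mathbb R$ be tame and strongly convex. There is a single closed tame set $\Theta$ of pairs $(Q,b)$, with $Q\succeq0$ and $\dim\Theta\le(8g+1)^2+8g$, that has the following property. For all $n$, all inputs and all losses, every minimizer of (1) or (2) equals $b+\sum_i\alpha_iQx_i$ for some $(Q,b)\in\Theta$ and $\alpha\in\mathbb R^n$.*

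**Proof:** Here $c=2g$. Cover $\mathcal U'$ by countably many charts, and let $Q_\theta$ be the Hessian of $p_\theta$. Differentiating the middle identity of (6) shows that $H(u)-Q_{\theta(u)}$ has rank at most $c$. The differences $Q_\theta-Q'_{\theta'}$, taken over all pairs of charts, form a countable union $\mathcal D$ of tame sets of dimension at most $2c$.

Put $l=4c+1$, and fix a matrix $R$ of rank greater than $2c$. The pairs $E,E'\in\mathbb R^{d\times l}$ with $\operatorname{rank}(E^\top RE')\le2c$ form a set of codimension at least $l-2c>2c$. To see this, apply the codimension formula for matrices of bounded rank first to $RE'$ and then to $E^\top(RE')$. We can therefore fix $E,E'$ such that, for all $R\in\mathcal D$,

$$\operatorname{rank}(E^\top RE')\le2c\ \Longrightarrow\ \operatorname{rank}R\le2c .$$

Define $\pi(u)=E^\top H(u)E'$ on $\mathcal U'$. Suppose that $\pi(u)=\pi(u')$. The matrix $H(u)-H(u')$ differs from some $R\in\mathcal D$ by a matrix of rank at most $2c$. Thus $E^\top RE'$ has rank at most $2c$, and so does $R$. It follows that $H(u)-H(u')$ has rank at most $4c$.

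Let $\sigma$ be a tame section of $\pi$ over its image, and put

$$Q(u)=H(\sigma(\pi(u))),\qquad b(u)=\nabla F(u)-Q(u)u .$$

On each fiber of $\pi$, the matrix $Q$ is constant and the derivative of $b$ has rank at most $4c$. By (T2), the image of $(Q,b)$ has dimension at most $l^2+4c$. Let $\Theta$ be its closure, together with the pair $(0,\nabla F(0))$. This extra pair covers the case $X=0$.

It suffices to treat (2), and we may discard dependent inputs. By Proposition 1(a), there are data $(X_j,y_j)\to(X,y)$ with $u_j=X_j\alpha_j\in\mathcal U'$. The solutions $w_j$ are bounded, because $\Omega(w_j)\le\Omega\big(X_j(X_j^\top X_j)^{-1}y_j\big)$. So the subgradients $u_j\in\partial\Omega(w_j)$ are bounded, and hence so are the $\alpha_j$. Strong convexity bounds $H$, so $Q(u_j)$ and $b(u_j)$ are bounded too.

Pass to a convergent subsequence in $w_j=b(u_j)+Q(u_j)X_j\alpha_j$. The limit satisfies (4), so it is the solution $w(X,y)$, and it has the required form. ∎

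## 4. Extension to Tensor Kernels

Salzo et al. (2018) kernelize $\ell_p$ penalties whose conjugate exponent is an even integer, using kernels with that many arguments. Our characterization extends to such kernels. The bound on the number of hyperparameters stays linear, while the upper bound on the query rate becomes polynomial.

**Theorem 4** *Let $\Omega:\mathbb R^d\to\mathbb R$ be tame, strictly convex and superlinear, and let $2\le k\le n\le d$. Then*

$$\frac{g_k}{2^k-1}-1\le h_k\le2^{k-1}g_k,\qquad \frac{g_k-(2^k-1)n}{k\,2^k}\le m_k(n)\le12\,(2^{k-1}g_k+1)^k\,n^k .$$

**Proof:** The proofs of (7) and (8) used $k=2$ only through Lemma 3. We show that, for general $k$, the conclusion of that lemma holds with $s=c+c(c+1)^{k-1}$. Since $s+1\le2(c+1)^k$, the theorem follows.

The set $V\cap U$ contains a submanifold of codimension $c'\le c$. After permuting coordinates, this submanifold is locally a graph $u''=\phi(u')$ with $u''\in\mathbb R^{c'}$.

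Expand the defining polynomials of $V$ in monomials of $u''$. The coefficients of the monomials of degree $k$ are constant. The remaining coefficients form a map $a(u')$ with at most $c(c+1)^{k-1}$ components, each in $\mathcal P_k$.

Choose a point $\bar u$ of the graph near which $a$ has constant rank. Choose a maximal set of components $a_i$ with independent gradients there. The equations $u''=\bar u''$ and $a_i(u')=a_i(\bar u')$ have independent gradients. By the constant rank theorem, they imply $a(u')=a(\bar u')$ near $\bar u$. At their solutions near $\bar u$, the defining polynomials of $V$ therefore take the same values as at $\bar u$, namely zero. ∎

**Example 4** For $\Omega(w)=\|w\|_p^p$ with $1<p<\infty$, the conjugate is a multiple of $\sum_j|u_j|^q$, where $q=p/(p-1)$. As in Example 2, $g_k=d$ unless $q$ is an integer with $q\le k$. So the order $q$ used by Salzo et al. (2018) cannot be lowered without a query rate at least linear in $d$, even if the kernels are chosen adaptively. When $q$ is not an integer, the same lower bound holds for every fixed order.

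## 5. Conclusion

For tame, strictly convex, superlinear regularizers, the geometric rank of the third derivative of the conjugate determines two things up to absolute constants. One is the number of real hyperparameters in a representer theorem with a learned kernel, on almost all data. The other is the high-precision query rate of the best pairwise algorithm on two training points. The same rank bounds the query rate for larger samples. Within this class, the structural and algorithmic notions of kernelization coincide, and both amount to tuning a kernel and a prior mean.

We have not treated nonconvex regularizers, or bounded the one-time cost of discrete choices. For $k\ge3$, we also do not know whether the query rate is linear in $g_k$.
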